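# A Short Proof of Asymptotic Normality for the Specification Test in Nonparametric Instrumental Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breunig (2020) proposed a sieve test of the instrumental quantile regression model and stated that its statistic is asymptotically normal under the null hypothesis. We give a short proof based on Lindeberg replacement and one maximal inequality. It needs no rate of convergence for the structural function, so the original restriction on ill-posedness disappears. We add one hypothesis, which says that the number of moment restrictions does not jump erratically with the sample size. A counterexample shows that the original statement is false without some such addition.

*Keywords:* Nonparametric quantile regression, instrumental variable, specification test, quadratic form, U-process.

## 1 Introduction

Instrumental quantile regression accommodates both endogenous regressors and a nonseparable disturbance. Suppose that $Y=\varphi(Z,V)$, where $\varphi$ is strictly increasing in a uniform variable $V$ that is independent of the instrument $W$. Then $\varphi_q=\varphi(\cdot,q)$ satisfies
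$$\mathbb P(Y\le\varphi_q(Z)\mid W)=q\qquad\text{for all }0<q<1.\tag{1.1}$$
Breunig (2020), extending the mean regression test of Breunig (2015), checks (1.1) with a statistic $S_n$ built from $m_n$ moment restrictions. His main result, Theorem 2.3 in the arXiv version, is that $3\sqrt{5/m_n}\,(S_n-m_n/6)$ is asymptotically standard normal.

The original argument verifies a martingale central limit theorem through fourth moments. It also derives convergence rates in a weak and a strong norm and carries out two bracketing calculations. We know of no other proof. The related tests of Breunig and Chen (2024) for mean regression, and of Ai, Chen and Wu (2027) for a single quantile, use different statistics from which the diagonal terms are deleted.

Our proof conditions on the instruments and treats $S_n$ as a quadratic form in a projection matrix. Because the residuals take only two values, the diagonal part is linear in them and is easy to control. The off-diagonal part is equicontinuous, so consistency of the estimator suffices. At the true function we replace the residuals by Brownian bridges. Rotation invariance then reduces the problem to the central limit theorem for i.i.d. variables.

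The tools are classical. Separating the diagonal of a projection matrix is familiar from the many-instruments literature (Chao et al., 2014). For Lindeberg replacement in multilinear forms see Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). Symmetrization and chaining for U-processes go back to Nolan and Pollard (1987). Our weighted Cauchy–Schwarz bound is the usual one for ellipsoids (van der Vaart and Wellner, 1996, Section 2.13).

The theorem below is not literally the original one. It drops one rate condition and adds the growth condition (2.5). An addition is unavoidable, because Proposition 2.2 gives a model that satisfies the original hypotheses but not the conclusion. The gap in the original proof is in the term called $C_{n2}$, where an $L^2$ bound is used as a pointwise bound.

Section 2 states the results and Section 3 concludes. The theorem is proved in Appendices A.1 and A.2. The counterexample, which that proof does not use, is in Appendix A.3.

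## 2 The test statistic and its asymptotic properties

### 2.1 Definition of the test statistic

Let $(Y_i,Z_i,W_i)$, $1\le i\le n$, be i.i.d., and let $\mathcal Z\subset\mathbb R^d$ be the support of $Z$. Write $\|\cdot\|_{Z,p}$ and $\|\cdot\|_W$ for the norms of $L^p_Z$ and $L^2_W$. Put $\mathcal T\phi=\mathbb P(Y\le\phi(Z)\mid W)$. For positive integers $\alpha,\alpha_0$, let $\mathcal B$ be the ball of radius $\rho$ in the $L^p$ Sobolev space of order $\alpha+\alpha_0$ on $\mathcal Z$. The null hypothesis is
$$H_0:\quad \mathcal T\varphi_q=q\ \text{ for all }0<q<1,\ \text{ with }\varphi_q\in\mathcal B\text{ increasing in }q.$$

Let $\{f_j\}$ be an orthonormal basis of $L^2_W$ and put $\mathbf f_j=(f_j(W_i))_{i\le n}$. Let $P_t$ be the orthogonal projection of $\mathbb R^n$ onto the span of $\mathbf f_1,\dots,\mathbf f_t$. The sieves $\mathcal B_{k_n}\subset\mathcal B$ increase with $n$ and lie in linear spaces of dimension $k_n\le l_n$, where $l_n\to\infty$. With residuals $\mathbf e(\phi,q)=(1\{Y_i\le\phi(Z_i)\}-q)_{i\le n}$, the estimator and the statistic are
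$$\widehat\varphi_q\in\operatorname*{argmin}_{\phi\in\mathcal B_{k_n}}\|P_{l_n}\mathbf e(\phi,q)\|,\qquad S_n=\int_0^1\|P_{m_n}\mathbf e(\widehat\varphi_q,q)\|^2\,dq.\tag{2.1}$$
Any measurable choice of minimizers is allowed.

### 2.2 Assumptions and notation

Let $T_q\phi=\mathbb E[p_{Y|Z,W}(\varphi_q(Z),Z,W)\phi(Z)\mid W]$, and let $\Pi_{k_n}\varphi_q\in\mathcal B_{k_n}$ be the sieve approximation of $\varphi_q$. The assumptions are Breunig's, with his numbering.

**Assumption 1.** $\sup_w\sum_{j\le m_n}f_j^2(w)\le Cm_n$.

**Assumption 2.** (i) For almost every $q$, $\varphi_q$ is the only solution of $\mathcal T\phi=q$ in the uniform closure of $\mathcal B$. (ii) There is an $\eta<1$ such that, for every $q$,
$$\|\mathcal T\phi-q-T_q(\phi-\varphi_q)\|_W\le\eta\,\|T_q(\phi-\varphi_q)\|_W$$
on a $\|\cdot\|_{Z,p}$-neighborhood of $\varphi_q$ in $\mathcal B$. For large $n$, these neighborhoods contain $\Pi_{k_n}\varphi_q$ for all $q$.

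**Assumption 3.** For some $\kappa\in(0,1]$ and positive $r_n\to0$,
$$\max_{j\le m_n}\int_0^1\mathbb E\Big[\sup_{\phi\in\mathcal B,\ \|\phi-\varphi_q\|_{Z,p}\le r_n}\big|1\{Y\le\phi(Z)\}-1\{Y\le\varphi_q(Z)\}\big|\,f_j^2(W)\Big]dq\le Cr_n^{2\kappa}.$$

**Assumption 4.** We have $\alpha_0>d/p$ and $\alpha>d/\kappa$. The set $\mathcal Z$ is bounded and convex with the uniform cone property. The instrument has bounded support, on which its density is bounded above and away from zero. The density $p_{Y|Z,W}$ is bounded.

**Remark 2.1 (Reading of the original hypotheses).** We give "sieve" its usual meaning, and we have made explicit four conventions on which the original proof also relies:

- $\varphi_q$ is monotone in $q$;
- the $f_j$ form an orthonormal basis;
- identification holds on the closure of $\mathcal B$, which equals $\mathcal B$ if $1<p<\infty$;
- Assumption 2(ii) applies to the sieve approximations.

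The printed Assumption 3 constrains only a distance integrated over $q$. Taken literally, its supremum at each $q$ runs over all of $\mathcal B$ and the bound cannot tend to zero. We therefore use the weaker version above. □

Finally, put $b_j(\phi,q)=\mathbb E[(\mathcal T\phi(W)-q)f_j(W)]$ and
$$\omega_n=\max\Big\{\frac{l_n}n,\ \sup_{q,\ \phi\in\mathcal B_{k_n}}\sum_{j>l_n}b_j(\phi,q)^2,\ \int_0^1\|T_q(\Pi_{k_n}\varphi_q-\varphi_q)\|_W^2\,dq\Big\}.\tag{2.2}$$

### 2.3 Asymptotic distribution under the null hypothesis

The original rate conditions are
$$m_n\to\infty,\qquad m_n=o(\sqrt n),\qquad n\omega_n=o(\sqrt{m_n})\tag{2.3}$$
and, for some $\epsilon>0$,
$$|||\Pi_{k_n}\varphi-\varphi|||^2+\tau_{k_n}\omega_n=o\big(m_n^{-(1+\epsilon)/\kappa}\big).\tag{2.4}$$
Here $|||\phi|||^p=\int_0^1\|\phi_q\|_{Z,p}^p\,dq$. The measure of ill-posedness $\tau_{k_n}$ is the supremum of $|||\phi-\varphi|||^2/\int_0^1\|T_q(\phi_q-\varphi_q)\|_W^2\,dq$ over families $\phi_q\in\mathcal B_{k_n}$ with positive denominator.

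We do not use (2.4). We assume instead that, for some $\gamma<1$,
$$m_N\le C(N/n)^\gamma m_n\qquad\text{for all }N\ge n.\tag{2.5}$$

**Theorem 2.1.** *Let Assumptions 1–4, (2.3) and (2.5) hold. Then under $H_0$,*
$$3\sqrt{5/m_n}\,\big(S_n-m_n/6\big)\xrightarrow{d}\mathcal N(0,1).$$

**Remark 2.2.** Given (2.3), condition (2.5) holds for every sequence $m_n\asymp n^a(\log n)^b$. It holds more generally whenever $m_n/\sqrt n$ is nonincreasing up to a constant factor. It enters the proof only through
$$\Lambda_n:=\sum_{r\ge0}2^{r/2}\,n\,\omega_{2^rn}=o(\sqrt{m_n}).\tag{2.6}$$
The theorem therefore also holds for arbitrary $m_n$ satisfying (2.3), provided that $\omega_N\le C(n/N)^c\omega_n$ for all $N\ge n$ and some $c>1/2$. □

**Proposition 2.2.** *There are a distribution, a basis, dense nested sieves and nondecreasing $k_n,l_n,m_n$ satisfying $H_0$, Assumptions 1–4, (2.3) and (2.4) for which $(S_n-m_n/6)/\sqrt{m_n}$ is not tight under some choice of minimizers in (2.1).*

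## 3 Conclusion

Asymptotically, $S_n$ behaves like a sum of $m_n$ independent Cramér–von Mises variables, whose mean and variance are $1/6$ and $1/45$. The degree of ill-posedness plays no role in this limit. Our counterexample exploits ties among minimizers. We leave open whether a particular tie-breaking rule would make (2.5) unnecessary.

## A Appendix

We drop the index $n$ from $k,l,m,\Lambda$ and write $P=P_m$ and $\int=\int_0^1$. Expectation given $W_1,\dots,W_n$ is denoted by $\mathbb E_W$, and $\|\cdot\|_F$ is the Frobenius norm. By (2.3), $k\le l=o(\sqrt m)=o(n^{1/4})$.

The Gram matrix $\widehat Q=(\mathbf f_j^\top\mathbf f_{j'}/n)_{j,j'\le m}$ satisfies $\mathbb E\|\widehat Q-I_m\|_F^2\le Cm^2/n\to0$ by Assumption 1. We may therefore work throughout on the event that its eigenvalues lie in $[1/2,3/2]$. This event depends only on the instruments, and on it
$$\sum_iP_{ii}=m,\qquad\sum_jP_{ij}^2=P_{ii}\le Cm/n,\qquad\sum_iP_{ii}^2=o(1).\tag{A.1}$$

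Split the residual as $\mathbf e(\phi,q)=\xi(\phi)+\mu(\phi,q)$, where
$$\xi_i(\phi)=1\{Y_i\le\phi(Z_i)\}-\mathcal T\phi(W_i),\qquad\mu_i(\phi,q)=\mathcal T\phi(W_i)-q.$$
Given the instruments, the $\xi_i$ are independent, centered and bounded by one. For a symmetric matrix $A$ depending only on the instruments, put
$$U_A(\phi)=\sum_{i\ne j}A_{ij}\xi_i(\phi)\xi_j(\phi),\qquad\text{so that}\qquad\mathbb E_WU_A(\phi)^2\le2\|A\|_F^2.\tag{A.2}$$

### A.1 Proof of Theorem 2.1

Let $\lambda_j$ be the weights of Lemma A.3.

*Step 1: Three small quadratic forms.* Consider the positive semidefinite matrices $P_l$, $n^{-1}\sum_{j\le m}\lambda_j\mathbf f_j\mathbf f_j^\top$ and $aa^\top$, where $a=(P_{ii})_{i\le n}$. Their traces are at most $l$, $3\Lambda/2$ and $o(1)$, respectively.

Each satisfies $\sum_jA_{ij}^2\le CP_{ii}$. For the first two this follows from $0\preceq A\preceq\frac32P$, and for the third from (A.1). Lemma A.2 therefore gives
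$$\sup_{\phi\in\mathcal B_k}\Big\{\|P_l\xi\|^2+\frac1n\sum_{j\le m}\lambda_j(\mathbf f_j^\top\xi)^2+(a^\top\xi)^2\Big\}=o_p(\sqrt m).\tag{A.3}$$

*Step 2: The fitted moments are small.* By (A.3) and (A.9), uniformly in $\phi\in\mathcal B_k$ and $q$,
$$\|P_l\mathbf e(\phi,q)\|=\Big\|\sum_{j\le l}b_j(\phi,q)\mathbf f_j\Big\|+o_p(m^{1/4}).$$
Write $\widehat b_j=b_j(\widehat\varphi_q,q)$. Comparing the minimizer with $\Pi_k\varphi_q$ yields, uniformly in $q$,
$$n\sum_{j\le l}\widehat b_j^2\le6n\|\mathcal T\Pi_k\varphi_q-q\|_W^2+o_p(\sqrt m).$$
By Assumption 2(ii), the first term on the right integrates to at most $24n\omega_n$. Together with (A.8), this shows that
$$R_q^2:=n\sum_{j\ge1}\widehat b_j^2/\lambda_j\qquad\text{satisfies}\qquad\int R_q^2\,dq=o_p(\sqrt m).\tag{A.4}$$

*Step 3: Only the off-diagonal part matters.* Evaluate $\xi$ and $\mu$ at $(\widehat\varphi_q,q)$. Put $v=\sum_{j\le m}\widehat b_j\mathbf f_j$ and $\widetilde S_n=\int\|P\xi+v\|^2dq$. By (A.9), $S_n^{1/2}=\widetilde S_n^{1/2}+o_p(1)$. Since $Pv=v$,
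$$\|P\xi+v\|^2=U_P(\widehat\varphi_q)+\sum_iP_{ii}\xi_i^2+2\xi^\top v+\|v\|^2.$$
Here $\|v\|^2\le\frac32R_q^2$. By Cauchy–Schwarz and (A.3), $|\xi^\top v|\le R_q\,o_p(m^{1/4})$.

Each residual equals $-q$ or $1-q$, so $\mathbf e_i^2=q(1-q)+(1-2q)\mathbf e_i$. Substituting $\mathbf e_i=\xi_i+\mu_i$ gives $|\xi_i^2-q(1-q)-(1-2q)\xi_i|\le3|\mu_i|$. Hence
$$\Big|\sum_iP_{ii}\xi_i^2-mq(1-q)\Big|\le|a^\top\xi|+3\|a\|\,\|\mu\|.$$
We have $\|a\|=o(1)$ and $\|\mu\|^2\le R_q^2\,n^{-1}\sum_j\lambda_j\|\mathbf f_j\|^2=R_q^2\,O_p(\Lambda)$. Integrating over $q$ and using (A.3) and (A.4), we obtain
$$\widetilde S_n=\frac m6+\int U_P(\widehat\varphi_q)\,dq+o_p(\sqrt m).\tag{A.5}$$

*Step 4: Consistency suffices.* Fix $\delta>0$. In the uniform norm, the closure of $\mathcal B$ is compact by (F1) below, and $\mathcal T$ is Lipschitz because $p_{Y|Z,W}$ is bounded. By Assumption 2(i),
$$c(q)=\inf\{\|\mathcal T\phi-q\|_W:\ \phi\in\mathcal B,\ \|\phi-\varphi_q\|_\infty>\delta\}$$
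is therefore positive for almost every $q$. For every $t>0$, the set $J=\{q:\|\widehat\varphi_q-\varphi_q\|_\infty>\delta\}$ has Lebesgue measure
$$|J|\le|\{c\le t\}|+(nt^2)^{-1}\int R_q^2\,dq.$$
Thus $|J|=o_p(1)$. Now $\int|U_P(\widehat\varphi_q)-U_P(\varphi_q)|\,dq$ is at most
$$\int\sup_{\phi\in\mathcal B_k,\ \|\phi-\varphi_q\|_\infty\le\delta}|U_P(\phi)-U_P(\varphi_q)|\,dq+|J|\sup_{\mathcal B_k}|U_P|+|J|^{1/2}\Big(\int U_P(\varphi_q)^2dq\Big)^{1/2}.$$
By Lemma A.2, the first term has conditional mean at most $C\sqrt m\,(\delta^\beta+o(1))$. By the same lemma and (A.2), the other two terms are $o_p(\sqrt m)$. Since $\delta$ is arbitrary, we may replace $\widehat\varphi_q$ by $\varphi_q$ in (A.5).

Lemma A.4 now gives $(\widetilde S_n-m/6)/\sqrt m\xrightarrow{d}\mathcal N(0,1/45)$. In particular $\widetilde S_n=O_p(m)$, so $S_n-\widetilde S_n=o_p(\sqrt m)$. ∎

### A.2 Technical assertions

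We use three textbook facts. Covering numbers are denoted by $N$.

**(F1)** Under Assumption 4, $\mathcal B$ is bounded in $C^\alpha(\mathcal Z)$. Bounded subsets of that space satisfy $\log N(\delta,\|\cdot\|_\infty)\le C\delta^{-d/\alpha}$ (Adams and Fournier, 2003, Theorem 4.12; van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** The indicators of $t$ half-spaces in $\mathbb R^k$ take at most $(t+1)^{k+1}$ joint values (Sauer's lemma).

**(F3)** Let $X_s=\sum_{i\ne j}a_{ij}(s)\varepsilon_i\varepsilon_j$, where the $\varepsilon_i$ are independent uniform signs and $s$ ranges over a finite set. Put $\varrho(s,t)=\|X_s-X_t\|_{L^2}$. Then $\mathbb E\max_{s,t}|X_s-X_t|\le C\int_0^{\operatorname{diam}}\log(1+N(u,\varrho))\,du$ (de la Peña and Giné, 1999, Section 5.1).

**Lemma A.1.** *Under $H_0$, Assumptions 2–4 force $\kappa\le1/2$. Hence $\beta:=1/2-d/\alpha>0$.*

*Proof.* Suppose that $\kappa>1/2$. Let $t_n$ be a small constant multiple of $r_n$, and put $D_{nq}=(\mathcal T((1-t_n)\varphi_q)-q)/t_n$. These functions are uniformly bounded, and Assumption 3 gives $\int\mathbb E[|D_{nq}|f_j^2]\,dq\to0$ for each $j$. The sets $\{f_j\ne0\}$ cover the support of $W$ up to a null set, so $\int\|D_{nq}\|_W^2\,dq\to0$.

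Assumption 2(ii) and Fatou's lemma give $T_q\varphi_q=0$ for almost every $q$. For such $q$, the same assumption gives $D_{nq}=0$ for large $n$. By Assumption 2(i), $\varphi_q=0$ for almost every $q$, which contradicts $\mathcal T\varphi_q=q$. ∎

This is our only use of Assumption 3.

**Lemma A.2.** *Let $A$ be symmetric, depend only on the instruments, and satisfy $\max_i\sum_jA_{ij}^2\le Cm/n$. Uniformly in $\psi\in\mathcal B$ and $\delta>0$,*
$$\mathbb E_W\sup_{\phi\in\mathcal B_k,\ \|\phi-\psi\|_\infty\le\delta}|U_A(\phi)-U_A(\psi)|\le C\sqrt m\,\Big(\min\{\delta,\|A\|_F^2/m\}^\beta+o(1)\Big).\tag{A.6}$$
*In particular, $\sup_{\mathcal B_k}|U_A|=O_p(\sqrt m)$. If also $A\succeq0$ and $\operatorname{tr}A=o(\sqrt m)$, then $\sup_{\mathcal B_k}\xi^\top A\xi=o_p(\sqrt m)$.*

*Proof.* Condition on the instruments. Take an independent copy $(Y_i',Z_i')$ of each $(Y_i,Z_i)$ and put $D_i(\phi)=1\{Y_i\le\phi(Z_i)\}-1\{Y_i'\le\phi(Z_i')\}$. For $i\ne j$, averaging $D_iD_j$ over the copies gives $\xi_i\xi_j$. Exchanging an observation with its copy changes the sign of $D_i$. By Jensen's inequality, it therefore suffices to prove (A.6) with $U_A(\phi)$ replaced by
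$$X_\phi=\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_jD_i(\phi)D_j(\phi).$$
Given both samples, the row condition yields
$$\varrho(\phi,\phi')^2:=\frac{\mathbb E_\varepsilon(X_\phi-X_{\phi'})^2}m\le C\min\Big\{\frac{\#\{i:D_i(\phi)\ne D_i(\phi')\}}n,\ \frac{\|A\|_F^2}m\Big\}.\tag{A.7}$$

Let $\delta_n=n^{-2/3}$. Take a $\delta_n$-net of $\{\phi+t:\phi\in\mathcal B,\ |t|\le C\}$ in the uniform norm. By (F1) and Lemma A.1, its log-cardinality is $o(n^{1/3})$.

For each net point $\chi$, count those of the $2n$ sample points that lie in the band $|y-\chi(z)|\le2\delta_n$. This count is a sum of independent indicators with mean $O(n^{1/3})$. By Chernoff's bound and a union bound, all counts are at most $Cn^{1/3}$ outside an event of probability at most $\exp(-n^{1/3})$. That event is negligible because $|X_\phi|\le Cn\sqrt m$.

The region between the graphs of $\phi,\phi'\in\mathcal B$ is covered by at most $1+\|\phi-\phi'\|_\infty/\delta_n$ bands. Outside the exceptional event, (A.7) thus gives $\varrho^2\le C(\|\phi-\phi'\|_\infty+\delta_n)$. On $\mathcal B_k\cup\{\psi\}$, (F1) and (F2) imply
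$$\log N(u,\varrho)\le Cu^{-2d/\alpha}\quad(u\ge Cn^{-1/3}),\qquad\log N(u,\varrho)\le Ck\log n\quad(u>0).$$
The entropy integral in (F3) is therefore at most
$$C\min\{\delta+\delta_n,\|A\|_F^2/m\}^\beta+Cn^{-1/3}k\log n.$$
Since $k=o(n^{1/4})$, this proves (A.6).

For the remaining claims, take $\delta=\operatorname{diam}\mathcal B$ and use (A.2). If $A\succeq0$, use also $\|A\|_F\le\operatorname{tr}A$ and $\xi^\top A\xi\le\operatorname{tr}A+U_A$. ∎

**Lemma A.3.** *Relation (2.6) holds. There are deterministic weights $\lambda_j\in(0,1]$, equal to one for $j\le l$, such that*
$$\sum_j\lambda_j\le\Lambda,\qquad\sup_{q,\ \phi\in\mathcal B_k}n\sum_{j>l}b_j(\phi,q)^2/\lambda_j\le2\Lambda.\tag{A.8}$$
*Almost surely, $\mu=\sum_jb_j\mathbf f_j$ for all $q$ and $\phi\in\mathcal B_k$. For $t\in\{l,m\}$,*
$$\sup_{q,\ \phi\in\mathcal B_k}\Big\|P_t\mu-\sum_{j\le t}b_j\mathbf f_j\Big\|=o_p(1).\tag{A.9}$$

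*Proof.* By (2.3) and (2.5), the $r$th term in (2.6) is $2^{-r(1-\gamma)/2}\,o(\sqrt m)$, uniformly in $r$. Summing gives (2.6).

Set $\lambda_j=2^{-r/2}$, where $r\ge0$ is the least integer with $j\le l_{2^rn}$. The first bound in (A.8) follows from $l_N\le N\omega_N$. For the second, recall that the sieves are nested. The indices assigned to a given $r\ge1$ therefore contribute at most $2^{r/2}n\,\omega_{2^{r-1}n}$.

Almost surely $\sum_j\lambda_j\|\mathbf f_j\|^2<\infty$, so $\sum_jb_j\mathbf f_j$ converges uniformly in $(\phi,q)$. It equals $\mu$ on a countable dense set of pairs, and hence everywhere by continuity.

By Cauchy–Schwarz, the square of the left side of (A.9) is at most $(2\Lambda/n)\sum_{j>t}\lambda_j\|P_t\mathbf f_j\|^2$. We have
$$\|P_t\mathbf f_j\|^2\le\frac2n\sum_{j'\le t}(\mathbf f_{j'}^\top\mathbf f_j)^2.$$
For $j>t$, the right side has mean at most $Cm$, by orthogonality and Assumption 1. The whole bound is thus $O_p(\Lambda^2m/n)=o_p(1)$. ∎

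**Lemma A.4.** $m^{-1/2}\int U_P(\varphi_q)\,dq\xrightarrow{d}\mathcal N(0,1/45)$.

*Proof.* Condition on the instruments. The functions $\zeta_i:q\mapsto\xi_i(\varphi_q)$ are independent centered elements of $L^2(0,1)$ with norm at most one. By monotonicity, their covariance kernel is $\min(q,q')-qq'$. This is also the kernel of independent Brownian bridges $B_i$.

Put $F(x)=m^{-1/2}\sum_{i\ne j}P_{ij}\langle x_i,x_j\rangle$ and replace $\zeta_i$ by $B_i$, one index at a time. At step $i$,
$$F=F_i+\langle x_i,y_i\rangle,\qquad y_i=2m^{-1/2}\sum_{j\ne i}P_{ij}x_j,$$
where $(F_i,y_i)$ is independent of $x_i$. Expanding the fourth power and using (A.1) gives $\mathbb E_W\|y_i\|^4\le C(P_{ii}/m)^2$.

Let $\Psi$ have three bounded derivatives. In its Taylor expansion at $F_i$, the terms up to order two have the same mean for $\zeta_i$ and $B_i$. Therefore
$$|\mathbb E_W\Psi(F(\zeta))-\mathbb E_W\Psi(F(B))|\le C\sum_i(P_{ii}/m)^{3/2}\le Cm^{-1/2}.$$

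Write $P=\sum_{r\le m}v_rv_r^\top$ with orthonormal $v_r$. The processes $\widetilde B_r=\sum_iv_{ri}B_i$ are again independent Brownian bridges, and
$$\sqrt m\,F(B)=\sum_{r\le m}\big(\|\widetilde B_r\|^2-\tfrac16\big)-\sum_iP_{ii}\big(\|B_i\|^2-\tfrac16\big).$$
The variable $\|B_1\|^2$ has mean $1/6$ and variance $2\iint(\min(q,q')-qq')^2\,dq\,dq'=1/45$. The last sum is $o_p(1)$ by (A.1). The classical central limit theorem applies to the first. ∎

### A.3 Proof of Proposition 2.2

We construct a direction in the sieve along which the estimation criterion can be held constant. Along that direction, the additional moments in $S_n$ pass close to every direction of a large subspace.

*Setting.* Take $\mathcal Z=[0,1]$, $p=\rho=1$, $\alpha=5$ and $\alpha_0=2$. The Sobolev norm is $\sum_{j\le7}\|\phi^{(j)}\|_1$, so $|\phi|,|\phi'|\le1$ on $\mathcal B$. Polynomials in $z$ or $w$ have degree at most seven. A spline is a $C^6$ piecewise polynomial with finitely many dyadic knots.

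Call $I_\nu=(4^{-\nu},2\cdot4^{-\nu}]$, $\nu\ge1$, the blocks. Let $\bar u$ be the function obtained by averaging $u$ on each block and leaving it unchanged elsewhere.

For $r\ge2\nu$, let $\mathcal P(\nu,r)$ consist of the functions that equal $\bar u$ on $[0,4^{-\nu}]$ for some polynomial $u$ and are polynomial on each remaining dyadic cell of length $2^{-r}$. For $\nu\ge1$, its dimension lies between $6\cdot2^r$ and $8\cdot2^r$. By scaling, the squares of an orthonormal basis of it sum to at most $C2^r$.

Let $W$ be uniform on $[0,1]$. Off the blocks, let $Z=W$ and let $Y$ be independent and uniform on $[-1,1]$. At stage $\nu$ we define the law on $I=I_\nu$ by making the following choices in order.

1. Take a B-spline $g\ge0$ supported in the left half of $I$, and put $\tilde g=(g-\bar g)/\|g-\bar g\|_2$. Take $s$ so large that $\mathcal P(\nu-1,s)$ contains the functions $g,h$ and the spaces $M'$ of all earlier stages. Put $L=\mathcal P(\nu-1,s)+\mathbb R1_I$. Let $V^0$ be spanned by $g$ and the splines with knots in $2^{-s}\mathbb Z\cap[4^{1-\nu},1]$.

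2. Take $M=\mathcal P(\nu,r)$ containing $L$ and $g$, with $m=\dim M\ge\max(\dim L,16^\nu)^3$. Put $M'=\mathcal P(\nu,3r)$. Let $E$ consist of the elements of $M$ that vanish off $I$ and are orthogonal to $1_I$ and $g$. Then $\dim E\ge4^{-\nu}m-2$.

3. Take a spline $h$ supported in the right half of $I$, orthogonal to the polynomials and of Sobolev norm $1/2$. Choose its support so short that $\|h\|_\infty<m^{-9}$.

4. Take $\Gamma(\theta)=\sum_{j=2}^D\gamma_j\theta^j$, with $\gamma_j\in E$, such that
$$\|\Gamma(\theta)\|_2\le\frac{|\theta|}8\ \text{ for }|\theta|\le\frac2{\|h\|_2},\qquad\max_{0\le\theta\le1}\langle x,\Gamma(\theta)\rangle\ge\frac{\|x\|_2}{200}\ \text{ for }x\in E.\tag{A.10}$$
To obtain it, take a continuous curve in $E$ of norm at most $1/16$ that vanishes off $[0,1]$. Let it visit a $1/32$-net of the sphere of radius $1/16$ during $[1/2,1]$. Then let $\Gamma(\theta)/\theta^2$ be a close Weierstrass approximation of this curve.

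5. Perturb $h$ slightly, keeping the properties in item 3, so that it has more than $D$ distinct polynomial pieces. Then (A.10) still covers $|\theta|\le1/\|h\|_2$. The functions $z^ih^j$, $j\le D$, are now linearly independent on the right half of $I$, since a nonzero polynomial of degree at most $D$ over $\mathbb R(z)$ has at most $D$ roots. For $2\le j\le D$, choose bounded $a_j$ supported there with $\int a_jh^j=1$ and $\int a_jz^ih^{j'}=0$ for $j'<j$ and $i\le7D$. Thus $\int(u+\theta h)^ja_j=\theta^j$ for every polynomial $u$.

6. Let $H(z,w)$ be the kernel of the orthogonal projection $H$ of $L^2(I)$ onto the span of $g$, $h$ and the polynomials. Put $c=1/\sup|H|$. Finally, choose $n_\nu>n_{\nu-1}$ as large as needed below, and put $\sigma=m^{1/6}n_\nu^{-1/2}$.

On $[-1,1]\times I\times I$, give $(Y,Z,W)$ the law
$$\tfrac12\,dy\,\big\{c\,\delta_w(dz)+(|I|^{-1}-cH(z,w))\,dz\big\}\,dw+\sigma\Big\{\frac{h(z)\tilde g(w)}{\|h\|_2^2}+\sum_jjy^{j-1}a_j(z)\gamma_j(w)\Big\}\,dy\,dz\,dw.$$
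For large $n_\nu$ this measure is positive and $p_{Y|Z,W}\le2$. Both $Z$ and $(Y,W)$ are uniform. Hence $H_0$ holds with $\varphi_q=2q-1$.

*The assumptions hold.* For $|\phi|\le1$ put $u=\phi-\varphi_q$. On a block, put $v=u-Hu$ and $\theta=\langle u,h\rangle/\|h\|_2^2$, and define
$$Ku=\tfrac12\bar u+\tfrac c2v+\sigma\theta\tilde g.$$
The three terms are orthogonal. Off the blocks put $Ku=u/2$, which there equals both $T_qu$ and $\mathcal T\phi-q$. On a block, integration gives
$$T_qu=Ku+\sigma\sum_jj\varphi_q^{j-1}\gamma_j\int va_j,$$
$$\mathcal T\phi-q=Ku+\sigma\Gamma(\theta)+\sigma\sum_j\gamma_j\int\big(\phi^j-(H\phi)^j\big)a_j.$$
In $L^2(I)$, the last term of each line is $O(\sigma\|v\|_2)$, and so is at most $\|Ku\|_2/16$ for large $n_\nu$. Also $\sigma\|\Gamma(\theta)\|_2\le\|Ku\|_2/8$. Thus Assumption 2(ii) holds with $\eta=1/2$ for all $|\phi|\le1$. Moreover, $\|T_qu\|_W$ and $\|\mathcal T\phi-q\|_W$ are both at least $\|Ku\|_W/2$.

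If $u\in C^5$ and $Ku=0$, then $u$ vanishes off the blocks. On each block it has mean zero and is a polynomial plus a multiple of $g$. The polynomial vanishes to order six at both ends, so it is zero, and then $u=0$. This gives Assumption 2(i). Since $\|u\|_\infty\le C\|u\|_1^{1/2}$ for $\phi\in\mathcal B$, Assumptions 3 and 4 hold with $\kappa=1/4$.

Choose $\{f_j\}$ adapted to the chain $L_1\subset M_1\subset M_1'\subset L_2\subset\cdots$. For $\nu\ge2$ and $n_\nu\le n<n_{\nu+1}$, use the sieve $\mathcal B\cap(V^0\oplus\mathbb Rh)$ and
$$(l_n,m_n)=\begin{cases}(\dim L,\ \dim M),&n=n_\nu,\\(\dim M,\ \dim M'),&n>n_\nu.\end{cases}$$
Assumption 1 and $k_n\le l_n$ hold. The sieves are nested and contain every $\varphi_q$. They are dense, as one sees by approximating $\phi^{(7)}$ by dyadic step functions that vanish near zero.

A sieve element $\phi=\varphi_q+u^0+\theta h$, with $u^0\in V^0$, has $|\theta|\le32$ because $\|\phi^{(7)}\|_1\le1$. It satisfies
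$$\mathcal T\phi-q=Ku^0+\sigma(\theta\tilde g+\Gamma(\theta)),\tag{A.11}$$
where the first term lies in $L$ and the second in $M\ominus L$. Hence $n\omega_n\le Cm_n^{1/3}$, and (2.3) holds if $n_\nu$ is large.

The restriction of $K$ to $V^0$ is injective and is already fixed by item 1. So $\tau_{k_n}\le C_\nu+Cm^{-18}\sigma^{-2}\le Cn_\nu m^{-18}$ for large $n_\nu$. Therefore $\tau_{k_n}\omega_n\le Cm^{-17}=o(m_n^{-5})$, which is (2.4).

*There are many minimizers.* We use the following bound for VC classes. Let the sets $C$ range over a class of dimension at most $k+1$, and let the functions $f(1_C-1_{C_0})$ have envelope $F$. Then their empirical process satisfies $\mathbb E\sup|\mathbb G_n|^2\le Ck\,\mathbb EF^2$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). The constant is universal, so what follows is uniform over the choices at later stages.

Fix items 1–5 and let $n=n_\nu$ grow. Write any measurable minimizer as $\widehat\varphi_q=\varphi_q+\widehat u_q+\widehat\theta_qh$ with $\widehat u_q\in V^0$. The VC bound, (A.11) and comparison with $\varphi_q$ give $K\widehat u_q\to0$. Hence $\widehat u_q\to0$ in probability, uniformly in $q$.

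For $q\in J=[0.4,0.6]$ and $\theta\in[0,1]$, consider
$$\phi=\varphi_q+\widehat u_q+tg+\theta h,\qquad|t|\le t_0.$$
For small fixed $t_0$, with probability tending to one all these functions lie in the interior of $\mathcal B$ and satisfy $\|\phi-\varphi_q\|_\infty<2m^{-9}$.

The fraction of observations with $W_i\in I$ and $Y_i\le\phi(Z_i)$ equals $q|I|+\frac12\int_I(\widehat u_q+tg)+o_p(1)$, uniformly. As $t$ runs from $-t_0$ to $t_0$, this fraction therefore crosses its value at $\widehat\varphi_q$. We may assume that it moves by one observation at a time. Indeed, the positive values $g(Z_i)$ are almost surely distinct. Adding a tiny positive constant to $\widehat u_q$ then separates simultaneous crossings without changing any indicator of $\widehat\varphi_q$.

Some $t$ thus matches the count exactly. Call the resulting function $\phi_{q\theta}$. The indicators off $I$ are unchanged, and the elements of $L$ are constant on $I$. So $\phi_{q\theta}$ is also a minimizer.

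*Two choices give different statistics.* Let $X(\phi)$ be the element of $\mathbb R\tilde g\oplus E$ with $\langle X(\phi),f\rangle=n^{-1/2}\sum_i\mathbf e_i(\phi,q)f(W_i)$ for all $f$ in that space. Put $G_q=X(\varphi_q)$. By (A.11),
$$X(\phi_{q\theta})=G_q+m^{1/6}(\theta\tilde g+\Gamma(\theta))+\Delta_{q\theta}.$$
The VC bound, with envelopes $|f(W)|\,1\{|Y-\varphi_q|\le2m^{-9}\}$, shows that $\sup_\theta\|\Delta_{q\theta}\|^2$ has mean at most $Cm^{-7}$ on the event above.

For $q\in J$, let $S_n^0$ use $\phi_{q0}$. Let $S_n^1$ use $\phi_{q\theta_q}$, where $\theta_q$ maximizes $\langle G_q,\Gamma(\theta)\rangle$ over $[0,1]$. In all other cases let both use $\widehat\varphi_q$.

The projection $P_m$ acts separately on the observations in $I$ and on those off $I$. The empirical moment along $1_I$ is common to both choices, and by minimality it is bounded in probability as $n$ grows. Also $\widehat Q\to I_m$. If each $n_\nu$ is chosen large enough, then as $\nu\to\infty$,
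$$\begin{aligned}S_n^1-S_n^0&=\int_J\big(\|X(\phi_{q\theta_q})\|^2-\|X(\phi_{q0})\|^2\big)\,dq+o_p(1)\\&\ge2m^{1/6}\int_J\Big(\frac{\|G_q^E\|}{200}-|\langle G_q,\tilde g\rangle|\Big)dq-o_p(1).\end{aligned}$$
Here $G_q^E$ is the component of $G_q$ in $E$, and the inequality uses (A.10).

At a fixed stage, $G_q$ is asymptotically normal with covariance $q(1-q)$ times the identity. So, again for large enough $n_\nu$, the last integral exceeds a fixed positive multiple of $\sqrt{\dim E}$ with probability tending to one. Since $m^{1/6}\ge4^\nu$ and $\dim E\ge4^{-\nu}m-2$, we obtain $(S_n^1-S_n^0)/\sqrt m\to\infty$ in probability along $n=n_\nu$. The two standardized statistics cannot both be tight. ∎
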